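\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ew}{\mathcal{E}_w}
\newcommand{\Es}{\mathcal{E}_\star}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Weighted $\ell_2$ Regularization Is Optimal up to a Factor of Three\\ in Sample Size for Every Log-Concave Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear model $y=X\beta_\star+\epsilon$ with $n$ samples, $p$ features, and random coefficients of covariance $\Sigma_\beta$. Wu and Xu identified $\Sigma_\beta^{-1}$ as the optimal weighting matrix for ridge regression. We compare the resulting estimator with \emph{all} estimators, including those that know the whole prior and have unlimited computation. For Gaussian features and every log-concave prior, we prove that weighted ridge regression with $(3+o(1))n$ samples attains the Bayes excess risk for $n$ samples, up to a factor $1+o(1)$. The error terms depend on $n$ alone. They are uniform in the dimension, the prior, the feature covariance and the noise level, which may be zero. Under label noise we obtain a comparison at every $n$, for general features and with no loss in risk. In particular, kernel ridge regression with $3n+o(n)$ samples is at least as accurate as any learner with $n$ samples when the target is a log-concave random function with a continuous covariance kernel. The main tool is a Bayesian Cram\'er--Rao inequality that depends on a log-concave prior only through its covariance.
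\end{abstract}

\section{Introduction}
Suppose that we observe independent pairs $(x_i,y_i)\in\R^p\times\R$ from the model
\[
y_i=x_i^\top\beta_\star+\epsilon_i,\qquad i=1,\dots,n,
\]
where $\E x_ix_i^\top=\Sigma_x$, the noise is $\mathcal N(0,\sigma^2)$, and $\beta_\star$ is drawn from a centered prior with covariance $\Sigma_\beta$. Wu and Xu \cite{WX20} computed the limiting risk of ridge regression with a weighted penalty $\lambda\beta^\top\Sigma_w\beta$ and optimized it over $\lambda$ and $\Sigma_w$. When $\Sigma_x$ and $\Sigma_\beta$ commute, their optimum is $\Sigma_w=\Sigma_\beta^{-1}$ and $\lambda=\sigma^2$, that is,
\begin{equation}\label{eq:ridge}
\hat\beta_w=\Sigma_\beta X^\top\big(X\Sigma_\beta X^\top+\sigma^2I\big)^{\dagger}y .
\end{equation}
For $\sigma=0$ this is the interpolator of least weighted norm.

This settles the choice among quadratic penalties. It leaves open how much is lost by using a quadratic penalty at all. The estimator \eqref{eq:ridge} sees only two moments of the prior. Nothing is lost if the prior is Gaussian, while for sparse priors nonlinear methods need far fewer samples. Between these cases lie the \emph{log-concave} priors. They include the uniform distribution on any convex body, and the prior proportional to $e^{-P}$ associated with any coercive convex penalty $P$.

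We show that over this whole class the loss is at most a factor of three in sample size. Let $\Ew(n)$ be the excess risk of \eqref{eq:ridge} and $\Es(n)$ the smallest excess risk of any estimator. For Gaussian features,
\begin{equation}\label{eq:intro}
\Ew\big(\lceil(3+\delta)n\rceil\big)\ \le\ (1+\delta)\,\Es(n)\qquad\text{whenever } n\ge C\delta^{-C},
\end{equation}
where $C$ is a universal constant. Two features of this statement deserve comment.

\textbf{Arbitrary dependence and anisotropy.} The coordinates of $\beta_\star$ need not be independent or symmetric in any basis. The matrices $\Sigma_x$ and $\Sigma_\beta$ need not commute or be well conditioned, and $p$ is unrelated to $n$. Thus \eqref{eq:intro} covers the proportional limit, power-law spectra and noiseless interpolation at once.

\textbf{Sample size as the unit of comparison.} At equal sample sizes the ratio $\Ew(n)/\Es(n)$ is unbounded, even for the uniform prior on a cube. On the other hand, a constant factor in risk says little in overparameterized problems, where the zero estimator is often within a constant factor of optimal. Inequality \eqref{eq:intro} places the constant in the sample size.

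Our results are organized as follows.
\begin{itemize}
\item \textbf{Lower Bounds from the Covariance.} In Section~\ref{sec:lower} we prove that a log-concave parameter observed with Fisher information $t$ is at least as hard to estimate as a Gaussian parameter with the same covariance observed in Gaussian noise of precision $3t$ (Theorem~\ref{thm:cr}). We then extend the bound to regression with little or no label noise, where the Fisher information is uninformative.
\item \textbf{Finite-Sample Risk of Weighted Ridge.} In Section~\ref{sec:upper} we show that the asymptotic formula of \cite{WX20} becomes an exact upper bound once two samples are added. We also give a bound for general features.
\item \textbf{Optimality among All Estimators.} In Section~\ref{sec:main} we deduce \eqref{eq:intro} (Theorem~\ref{thm:main}), a version for every $n$ and general features (Theorem~\ref{thm:finite}), and a version for kernel regression (Corollary~\ref{cor:kernel}).
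\end{itemize}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Related Works}
\textbf{Optimality of Ridge Regression.} The high-dimensional risk of ridge regression was computed in \cite{DW18,HMRT22,WX20,RMR21}, and dimension-free approximations appear in \cite{ChM24}. Optimality has been studied among linear rules \cite{AL25} and among spectral filters \cite{LMS26,SKD26}. Comparisons with all estimators are known in the worst case over spheres \cite{Dic16} and, in the sequence model, over orthosymmetric quadratically convex sets \cite{DLM90}. The worst-case statement fails for general convex sets such as the $\ell_1$ ball \cite{DLM90}. Our result shows that the average-case statement holds for every convex body.

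\textbf{Non-Gaussian Priors.} For i.i.d.\ coefficients and isotropic Gaussian features in the proportional limit, the Bayes risk is given by the replica formula \cite{RP19,BKMMZ19}. The works \cite{CeM22,TYR26} determine when a convex penalty attains the Bayes or message-passing benchmark. That i.i.d.\ Laplace coefficients are poorly suited to sparse recovery was observed in \cite{GCD12}. Our Proposition~\ref{prop:noise} uses the replica principle that the estimation error acts as additional label noise. We prove the inequality we need directly, since our priors are dependent and $p$ is arbitrary.

\textbf{Bayesian Cram\'er--Rao Bounds.} The van Trees inequality \cite{GL95} involves the Fisher information of the prior, which is infinite for a uniform distribution. The bounds of \cite{ALPC19} for log-concave priors remove this term, and are expressed through entropy and scalar summaries of the prior. We start from the optimal-bias functional of \cite{BE09} and bound it with a weighted van Trees argument, as in \cite{GL95}.

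\textbf{High-Dimensional Convex Geometry.} For isotropic log-concave priors, Guan's bound \cite{Gua24} implies that Gaussian noise of a large constant variance leaves a constant fraction of the prior variance unexplained. This was the last step in the solution of the slicing problem \cite{KL25}. We use moment maps \cite{CEK15,Kla14}, whose Hessians are Stein kernels \cite{Fat19}, and Letwin's second-moment inequality for these Hessians \cite{Let26}. When the covariance is a multiple of the identity, Letwin's inequality with a constant weight already gives Theorem~\ref{thm:cr}. That argument fails under anisotropy, because directions of large variance contaminate those of small variance. The new step is a weight that depends nonlinearly on the Hessian, together with a bound on the third derivatives that this weight produces.

\section{Setup and Assumptions}
The features, the noise and $\beta_\star$ are independent. We take $\Sigma_x$ and $\Sigma_\beta$ to be invertible.

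\begin{assumption}\label{ass:prior}
The vector $\beta_\star$ has mean zero and a density $e^{-V}$, where $V:\R^p\to(-\infty,\infty]$ is convex.
\end{assumption}
\begin{assumption}\label{ass:gauss}
The features are Gaussian: $x_i\sim\mathcal N(0,\Sigma_x)$.
\end{assumption}
Assumption~\ref{ass:gauss} is used only where it is stated. Put
\[
\theta=\Sigma_x^{1/2}\beta_\star,\qquad z_i=\Sigma_x^{-1/2}x_i,\qquad \Sigma=\E\theta\theta^\top=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2},
\]
let $Z$ have rows $z_i^\top$, and let $d_1,\dots,d_p$ be the eigenvalues of $\Sigma$. The vector $\theta$ is again log-concave. The prediction risk of an estimator is $\sigma^2+\E|\hat\theta-\theta|^2$, and the second term is its \emph{excess risk}. The expectation is over the prior and the data.

The minimum $\Es(n)$ is attained by the posterior mean. It is also the minimum over predictors that are nonlinear in the test point. The estimator \eqref{eq:ridge} is the best one that is linear in $y$ given $X$, so
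\begin{equation}\label{eq:lmmse}
\Es(n)\le\Ew(n),\qquad\text{and}\qquad \Ew(n)=\E\tr\big(\Sigma^{-1}+Z^\top Z/\sigma^2\big)^{-1}\quad\text{if }\sigma>0 .
\end{equation}
All our bounds are expressed through the decreasing function
\[
L(t)=\tr(\Sigma^{-1}+tI)^{-1}=\sum_{k=1}^p\frac{d_k}{1+td_k}.
\]
For $N>0$ define
\begin{equation}\label{eq:fixed}
\Eb(N)=L(t),\qquad\text{where $t$ solves}\quad t\big(\sigma^2+L(t)\big)=N .
\end{equation}
The left side of the equation is strictly increasing in $t$. If $\sigma=0$ and $N\ge p$ there is no solution, and we set $\Eb(N)=0$. The function $\Eb$ is nonincreasing in $N$, nondecreasing in $\sigma$, and continuous as $\sigma\downarrow0$. For commuting covariances, $\sigma^2+\Eb(n)$ is the finite-$p$ form of the optimal risk in \cite[Section 6]{WX20}.

\section{Risk Lower Bounds}\label{sec:lower}
Call a model $(P_\theta)_{\theta\in\R^p}$ \emph{regular} if, for every bounded statistic $S$, the map $\theta\mapsto\E_\theta S$ is continuously differentiable with gradient $\E_\theta[S\cdot\mathrm{score}]$.

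\begin{theo}\label{thm:cr}
Let $\theta$ be a centered log-concave vector with covariance $\Sigma$, and let $t>0$. Every bounded $C^1$ map $m:\R^p\to\R^p$ with bounded derivative satisfies
\begin{equation}\label{eq:functional}
\E|m(\theta)-\theta|^2+\frac1t\,\E\|\nabla m(\theta)\|_F^2\ \ge\ L(3t).
\end{equation}
Consequently, in a regular model whose Fisher information is at most $tI$ at every parameter, every estimator satisfies
\[
\E|\hat\theta-\theta|^2\ \ge\ \tr(\Sigma^{-1}+3tI)^{-1}.
\]
\end{theo}

For the observation $\theta+g/\sqrt t$ with $g\sim\mathcal N(0,I)$, the best linear estimator has risk $L(t)$. The Bayes risk therefore lies between $L(3t)$ and $L(t)$. Since $L(3t)\ge L(t)/3$, taking $\theta=X\beta_\star$ on the range of $X$ shows that for \emph{every fixed design} the in-sample excess risk of \eqref{eq:ridge} is at most three times the Bayes value.

In regression with $\sigma>0$ the Fisher information is $(n/\sigma^2)I$, whatever the law of the features. Hence
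\begin{equation}\label{eq:fisher}
\Es(n)\ \ge\ L(3n/\sigma^2).
\end{equation}
This bound vanishes with $\sigma$. In an overparameterized problem, however, the part of the signal that cannot be learned disturbs the labels in the same way as noise. The next result accounts for this effect.

\begin{prop}\label{prop:noise}
Under Assumptions \ref{ass:prior} and \ref{ass:gauss}, for all $\sigma\ge0$, $\delta\in(0,1)$ and $n\ge C\delta^{-C}$,
\[
\sigma^2+\Es(n)\ \ge\ (1-\delta)\Big(\sigma^2+\Eb\big(3(1+\delta)n\big)\Big).
\]
\end{prop}

The proof gives the learner a direct observation $\theta+g/\sqrt t$, and then trades its precision for samples, one sample at a time. When the current prediction risk is $R$, a sample is worth at most about $1/R$ units of precision.

\section{Analysis of the Weighted Ridge Estimator}\label{sec:upper}
The results of this section use only the covariance of the prior. To compare with Section~\ref{sec:lower} uniformly, we need bounds with no condition on the spectrum.

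\begin{prop}\label{prop:two}
Under Assumption \ref{ass:gauss}, $\Ew(N+2)\le\Eb(N)$ for all $\sigma\ge0$ and all integers $N\ge1$.
\end{prop}

The proof passes through a determinantal design of the kind introduced in \cite{DLM20}. We show that two additional Gaussian samples are always at least as useful as the determinantal reweighting.

For general features with finite fourth moments, define the nonincreasing function
\[
b(s)=\Big\|\E\big[\big(z^\top(\Sigma^{-1}+sI)^{-1}z\big)\,zz^\top\big]\Big\| .
\]

\begin{prop}\label{prop:general}
Let $\sigma>0$ and $t>0$. Then $\Ew(N)\le L(t)$ for every integer
\[
N\ \ge\ \sigma^2t+\int_0^tb(s)\,ds+\log\big(1+b(0)/\sigma^2\big).
\]
\end{prop}

If $\E(z^\top v)^4\le\kappa|v|^4$ for all $v$, then $b(s)\le\kappa L(s)$, and the integral is at most $\kappa\log\det(I+t\Sigma)$.

\section{Optimality among All Estimators}\label{sec:main}
We can now state the main result.

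\begin{theo}\label{thm:main}
There is a universal constant $C$ with the following property. Under Assumptions \ref{ass:prior} and \ref{ass:gauss}, for all $p\ge1$, $\sigma\ge0$, $\delta\in(0,1)$ and $n\ge C\delta^{-C}$,
\[
\frac{1}{1+\delta}\,\Ew\big(\lceil(3+\delta)n\rceil\big)\ \le\ \Es(n)\ \le\ \Ew(n).
\]
\end{theo}

The function $\Ew$ depends on the prior only through the eigenvalues of $\Sigma_x\Sigma_\beta$. These eigenvalues therefore determine the Bayes learning curve, up to a factor of three along the sample axis. For example, if $\beta_\star$ is uniform on an $\ell_1$ ball, then neither the Lasso nor any other method saves more than this factor over \eqref{eq:ridge}.

With label noise, the factor $1+\delta$, the condition on $n$ and Assumption~\ref{ass:gauss} can all be removed. The price is an additive term in the sample size.

\begin{theo}\label{thm:finite}
Under Assumption \ref{ass:prior}, let $\sigma>0$, $n\ge1$ and $t=3n/\sigma^2$. Then $\Ew(N)\le\Es(n)$ in each of the following cases:
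\begin{itemize}
\item[(a)] the features are Gaussian and $N\ge3n+tL(t)+2$;
\item[(b)] the features have finite fourth moments and $N\ge3n+\int_0^tb(s)\,ds+\log(1+b(0)/\sigma^2)$.
\end{itemize}
\end{theo}

Here $tL(t)$ is the usual effective dimension of ridge regression. Part (b) extends to infinitely many features, and its additive term is then sublinear under a mild condition.

\begin{coro}\label{cor:kernel}
Let $P$ be a probability measure with full support on a compact metric space. Let $f$ be a centered random element of $L^2(P)$ with log-concave finite-dimensional projections and a continuous covariance kernel $K$. We observe $y_i=f(x_i)+\epsilon_i$ with $x_i\sim P$ and $\sigma>0$. There is a sequence $N(n)=3n+o(n)$, depending only on $K$, $P$ and $\sigma$, with the following property. Kernel ridge regression with kernel $K$, penalty $\sigma^2$ and $N(n)$ samples has mean squared $L^2(P)$ error no larger than that of any estimator with $n$ samples.
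\end{coro}

The competitor may be, for instance, a neural network that learns its features. In this setting, a separation in rate from the best kernel method on average over a prior thus requires a prior that is not log-concave.

The last proposition shows that the form of Theorem~\ref{thm:main} is necessary.

\begin{prop}\label{prop:sharp}
Let the features be $\mathcal N(0,I)$.
\begin{itemize}
\item[(a)] If $\beta_\star$ is uniform on $[-\sqrt3,\sqrt3]^p$ and $\sigma=0$, then $\Ew(p-1)=1$ and $\Es(p-1)\le72/p$.
\item[(b)] There is $c>0$ such that Theorem~\ref{thm:main} is false with $1+c$ in place of $3$.
\item[(c)] If $\beta_\star$ is uniform on the $2p$ signed coordinate vectors of length $\sqrt p$ and $\sigma=0$, then $\Es(1)=0$ and $\Ew(N)=p-N$ for $N\le p$. Hence Assumption~\ref{ass:prior} cannot be dropped.
\end{itemize}
\end{prop}

\section{Conclusion}
For log-concave priors, choosing the weighting matrix of an $\ell_2$ penalty captures all but a factor of three of what prior knowledge can save in samples. We have not determined the best constant, which is larger than $1$ and at most $3$. The exponent $C$ in Theorem~\ref{thm:main} is large and has not been optimized, and we do not know whether the factor $1+\delta$ can be removed when $\sigma=0$. Like the optimum in \cite{WX20}, the estimator \eqref{eq:ridge} requires $\Sigma_\beta$. Our results say that, within this class, the covariance is the only feature of the prior worth more than a constant factor in data.

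\appendix

\section{Proofs omitted in Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:cr}}
The second claim follows from the first. By truncation it suffices to treat bounded estimators. Put $m(\theta)=\E_\theta\hat\theta$. The Cram\'er--Rao inequality gives $\E_\theta|\hat\theta-m(\theta)|^2\ge\|\nabla m(\theta)\|_F^2/t$. So $\nabla m$ is bounded, and the risk is at least the left side of \eqref{eq:functional}.

To prove \eqref{eq:functional}, replace $\theta$ by $\sqrt t\,\theta$, so that $t=1$. We may also assume that $\theta$ has density $e^{-V}$ on a bounded open convex set, with $V$ convex and smooth on a neighborhood of the closure. Indeed, convolving with a small Gaussian, restricting to a large ball and recentering gives such laws. They converge to the law of $\theta$ weakly and in second moments, so both sides of \eqref{eq:functional} converge.

\paragraph{The moment map.} For such a law we use the following three facts.
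\begin{itemize}
\item[(F1)] There is a smooth convex $\psi:\R^p\to\R$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ pushes it forward to the law of $\theta$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded. See \cite{CEK15} and \cite[Theorem 1.1]{Kla14}.
\end{itemize}
From now on $\E$ is the integral against $e^{-\psi}$ and $\theta=\nabla\psi$. Integration by parts gives $\E H=\Sigma$.
\begin{itemize}
\item[(F2)] The operator $\cL w=\tr(H^{-1}\nabla^2w)-\nabla V(\theta)^\top\nabla w$ satisfies $\E[\eta\,\cL w]=-\E[\nabla\eta^\top H^{-1}\nabla w]$ if $\eta$ or $w$ has compact support. Applied entrywise to $H$, it gives
\[
\cL H=-H+H\,\nabla^2V(\theta)\,H+Q,\qquad Q_{ij}=\tr\big(H^{-1}\partial_iH\,H^{-1}\partial_jH\big).
\]
See \cite[Section 4]{Kla14} and \cite[Lemma 2.4]{Let26}.
\item[(F3)] For every fixed symmetric matrix $B$, $\E\tr(BHBH)\le2\tr(B\Sigma B\Sigma)$. This is \cite[Theorem 2.5]{Let26} when $\Sigma=I$. In general $H$ has the law of $\Sigma^{1/2}H_0\Sigma^{1/2}$, where $H_0$ is the Hessian associated with $\Sigma^{-1/2}\theta$.
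\end{itemize}
Set $F=(I+H)^{-1}$ and $U=HF$. At a given point we compute in an orthonormal eigenbasis of $H$. Let $h_i$ be the eigenvalues, and put
\[
u_i=\frac{h_i}{1+h_i},\qquad T_{ijk}=\frac{\partial_{ijk}\psi}{\sqrt{h_ih_jh_k}} .
\]
The tensor $T$ is symmetric in its three indices.

\paragraph{Step 1: third derivatives.} We claim that
\begin{equation}\label{eq:third}
\E\sum_{i,j,k}T_{ijk}^2\,u_i^2u_j(1-u_j)\le\frac13\,\E\tr U^3,\qquad\text{and}\qquad\E\sum_{i,j,k}(\partial_{ijk}\psi)^2<\infty .
\end{equation}
First we construct cutoffs. The function $\cL\psi=p-\nabla V(\theta)^\top\theta$ is bounded. Testing against $(2r-\psi)_+$ in (F2) gives $\E[\nabla\psi^\top H^{-1}\nabla\psi;\ \psi<2r]=O(r)$ as $r\to\infty$. Let $\eta_r=\chi(\psi/r)$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then
\[
\cL\eta_r=r^{-1}\chi'\,\cL\psi+r^{-2}\chi''\,\nabla\psi^\top H^{-1}\nabla\psi ,
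\]
so $\E|\cL\eta_r|=O(1/r)$. Hence $\E[\eta_r\cL w]=\E[w\,\cL\eta_r]\to0$ for every bounded smooth $w$.

Let $f$ be smooth and nondecreasing on $[0,\infty)$, and put $q(h)=hf'(h)$. The function $w=\tr f(H)$ is bounded and smooth. Interpreting divided differences as derivatives at coinciding points, we have
\[
\cL w=\tr\big(f'(H)\,\cL H\big)+\sum_{i,j,k}\frac{f'(h_i)-f'(h_j)}{h_i-h_j}\,\frac{(\partial_{ijk}\psi)^2}{h_k}.
\]
In (F2) we have $\nabla^2V\succeq0$ and $Q_{ii}=h_i\sum_{j,k}T_{ijk}^2$. Therefore
\[
\cL w+\tr q(H)\ \ge\ \sum_{i,j,k}T_{ijk}^2\Big(q(h_i)+\frac{h_jq(h_i)-h_iq(h_j)}{h_i-h_j}\Big)
=\sum_{i,j,k}T_{ijk}^2\,h_i\,\frac{q(h_i)-q(h_j)}{h_i-h_j}.
\]
If $q$ is nondecreasing, the right side is nonnegative. Multiplying by $\eta_r$ and using Fatou's lemma shows that its expectation is at most $\E\tr q(H)$.

The choice $q(h)=h^2$ gives $\E\sum T_{ijk}^2h_ih_j<\infty$. Since $H$ is bounded, the second part of \eqref{eq:third} follows. For the first part take $q(h)=(h/(1+h))^3$, for which
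\[
h_i\,\frac{q(h_i)-q(h_j)}{h_i-h_j}=u_i(1-u_j)\big(u_i^2+u_iu_j+u_j^2\big)\ \ge\ 3u_i^2u_j(1-u_j).
\]

\paragraph{Step 2: a van Trees argument with weight $F$.} For a vector field $Y$ put $\operatorname{div}_\psi Y=\nabla\psi^\top Y-\operatorname{div}Y$. Integration by parts gives
\[
\E[w\operatorname{div}_\psi Y]=\E[\nabla w^\top Y],\qquad
\E(\operatorname{div}_\psi Y)^2=\E[Y^\top HY]+\E\sum_{i,j}\partial_iY_j\,\partial_jY_i
\]
for smooth compactly supported $Y$. As $\nabla\psi$ and $H$ are bounded, a Euclidean cutoff extends both identities to bounded smooth $Y$ with square-integrable derivative, and to bounded $C^1$ functions $w$ with bounded gradient. By \eqref{eq:third} they apply to the columns of $F$.

Let $D\in\R^p$ have as its $k$th entry $\operatorname{div}_\psi$ of the $k$th column of $F$, and let $J=\nabla m(\theta)$ be the Jacobian. Since $\theta=\nabla\psi$ has Jacobian $H$, the first identity gives
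\[
\E\big[(\theta-m(\theta))^\top D\big]=\E\tr\big((I-J)U\big).
\]
Use $|\theta-m|^2\ge2(\theta-m)^\top D-|D|^2$ and $\|J\|_F^2\ge2\tr(JU)-\tr U^2$. The terms containing $J$ cancel, and
\begin{equation}\label{eq:dual}
\E|m(\theta)-\theta|^2+\E\|J\|_F^2\ \ge\ 2\,\E\tr U-\E\tr U^2-\E|D|^2 .
\end{equation}
In the eigenbasis of $H$ we have $\partial_iF_{jk}=-(1-u_j)(1-u_k)\,\partial_{ijk}\psi$. Summing the second identity over the columns of $F$ gives
\[
\E|D|^2=\E\tr(U-U^2)+\E\sum_{i,j,k}T_{ijk}^2\,u_iu_ju_k(1-u_k).
\]
By $u_iu_j\le(u_i^2+u_j^2)/2$, the symmetry of $T$ and \eqref{eq:third}, the last term is at most $\frac13\E\tr U^3$. So the right side of \eqref{eq:dual} is at least $\E\tr(U-U^3/3)$.

\paragraph{Step 3: from $H$ to $\Sigma$.} For $u=h/(1+h)\in[0,1]$ we have $(1-u^2/3)(1+u/2)\ge1$. Thus for every real $\alpha$,
\[
u-\frac{u^3}{3}\ \ge\ \frac{u}{1+u/2}=\frac{h}{1+3h/2}\ \ge\ 2\alpha h-\alpha^2\Big(h+\frac32h^2\Big).
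\]
Fix $B=(I+3\Sigma)^{-1}$. Apply this inequality to $h_i$ with $\alpha=B_{ii}$, the diagonal entry in the eigenbasis of $H$. Since $B_{ii}^2\le(B^2)_{ii}$ and $\sum_iB_{ii}^2h_i^2\le\sum_{i,j}B_{ij}^2h_ih_j$,
\[
\tr(U-U^3/3)\ \ge\ 2\tr(BH)-\tr(B^2H)-\tfrac32\tr(BHBH).
\]
By $\E H=\Sigma$ and (F3), the expectation is at least
\[
2\tr(B\Sigma)-\tr\big(B^2(\Sigma+3\Sigma^2)\big)=\tr(B\Sigma)=L(3).
\]
This proves \eqref{eq:functional}. \qed

\subsection{Proof of Proposition \ref{prop:noise}}
We may assume $\sigma>0$. Indeed, the noiseless Bayes estimator can be approximated in $L^2$ by bounded continuous functions of the data. So the upper limit of $\Es(n)$ as $\sigma\downarrow0$ is at most its value at $\sigma=0$, while $\Eb$ is continuous.

For $k\ge0$ and $t>0$, let $\cD=\cD_{k,t}$ consist of $k$ samples and the side observation $\theta+g/\sqrt t$, where $g\sim\mathcal N(0,I)$ is independent of everything else. Put
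\[
e=\theta-\E[\theta\mid\cD],\qquad A=\E[ee^\top\mid\cD],\qquad v=\tr A,\qquad R_k(t)=\sigma^2+\E v .
\]
The negative logarithm of the posterior density is $t$-strongly convex. By \cite{BL76},
\begin{equation}\label{eq:poincare}
\Var(\phi(e)\mid\cD)\le t^{-1}\,\E\big[|\nabla\phi(e)|^2\mid\cD\big]\quad\text{for smooth }\phi,\qquad\text{and so}\qquad A\preceq I/t .
\end{equation}
The first lemma controls how a posterior of this kind moves with the data. It follows McCann's proof of Pr\'ekopa's theorem \cite{McC97} and Maurey's concentration argument \cite{Mau91}.

\begin{lemm}\label{lem:transport}
Let $(w,\zeta)\in\R^p\times\R^q$ have density $e^{-W}$, where $W(w,\zeta)-t|w|^2/2$ is convex. Suppose that the density $e^{-\Phi}$ of $\zeta$ is positive. Let $m(\zeta)=\E[w\mid\zeta]$ and $v(\zeta)=\E[|w-m(\zeta)|^2\mid\zeta]$.
\begin{itemize}
\item[(i)] $\Var v(\zeta)\le C(\E v(\zeta)/t+1/t^2)$.
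\item[(ii)] If $q=1$, then $\E|m(\zeta)-\E w|^4\le C/t^2$. Moreover, for every interval $I$, with $\osc_I=\sup_I-\inf_I$,
\[
\E\Big[\big|m(\zeta)-\E[w\mid\zeta\in I]\big|^2\ \Big|\ \zeta\in I\Big]\le\frac4t\min(1,\osc_I\Phi).
\]
\end{itemize}
\end{lemm}
\begin{proof}
Let $\mu_\zeta$ be the conditional law of $w$. It minimizes $\int W(\cdot,\zeta)\,d\mu$ minus the differential entropy of $\mu$, and the minimum is $\Phi(\zeta)$. Couple $\mu_\zeta$ and $\mu_{\zeta'}$ optimally for the Wasserstein distance $\mathcal W_2$, and use the law of the midpoint as a competitor at $(\zeta+\zeta')/2$. Entropy is concave along this interpolation \cite{McC97}, so
\begin{equation}\label{eq:transport}
\frac t8\,\mathcal W_2^2(\mu_\zeta,\mu_{\zeta'})\le\frac{\Phi(\zeta)+\Phi(\zeta')}2-\Phi\Big(\frac{\zeta+\zeta'}2\Big).
\end{equation}
Both $m$ and $\phi=\sqrt v$ change by at most $\mathcal W_2(\mu_\zeta,\mu_{\zeta'})$ between $\zeta$ and $\zeta'$.

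(i) By \eqref{eq:transport} and $sx/2-tx^2/8\le s^2/(2t)$, the Pr\'ekopa--Leindler inequality applies to $e^{-\Phi+s\phi}$, $e^{-\Phi-s\phi}$ and $e^{-\Phi+s^2/(2t)}$. It gives $\E e^{s\phi}\,\E e^{-s\phi}\le e^{s^2/t}$, and hence $\E e^{s(\phi-\E\phi)}\le e^{s^2/t}$ for all real $s$. The second and fourth central moments of $\phi$ are thus at most $C/t$ and $C/t^2$. Expanding $v=\phi^2$ around $(\E\phi)^2$ proves (i).

(ii) Conditionally on $\zeta\in I$, the variable $\Phi(\zeta)-\inf_I\Phi$ is stochastically smaller than a standard exponential. This is because the length of the sublevel sets of a convex function on an interval is concave in the level. Let $\zeta,\zeta'$ be independent and conditioned to lie in $I$. By \eqref{eq:transport},
\[
\tfrac12|m(\zeta)-m(\zeta')|^2\le\frac2t\Big(\Phi(\zeta)+\Phi(\zeta')-2\inf_I\Phi\Big).
\]
Taking expectations gives the second claim. Squaring first, with $I=\R$, gives the first claim.
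\end{proof}

\begin{lemm}\label{lem:conc}
$\Var|e|^2\le C\big(tR_k(t)+k+1\big)/t^2$.
\end{lemm}
\begin{proof}
We split the variance into three parts. By \eqref{eq:poincare}, $\Var(|e|^2\mid\cD)\le4v/t$.

Given $Z$, let $\zeta$ consist of the labels and the side observation, and let $w$ be $\theta$ minus the side observation. The joint density of $(w,\zeta)$ is $e^{-t|w|^2/2}$ times a log-concave function. Lemma~\ref{lem:transport}(i) gives $\Var(v\mid Z)\le C(\E[v\mid Z]/t+1/t^2)$.

Finally, condition on $Z$, the side observation and all labels except $y_i$. Apply Lemma~\ref{lem:transport}(ii) with $w=\theta$, $\zeta=y_i$ and $I=\R$. It shows that deleting the $i$th sample increases $\E[v\mid Z]$ by at most $4/t$. The value after deletion does not depend on $z_i$, so the Efron--Stein inequality gives $\Var\E[v\mid Z]\le16k/t^2$.
\end{proof}

The next lemma says that a new sample cannot be used much better than linearly.

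\begin{lemm}\label{lem:step}
Let $a=tR_k(t)$ and $\rho^2=(a+k+1)/a^2$. If $\rho\le1$, then
\[
R_k(t)-R_{k+1}(t)\ \le\ \frac{\E\tr A^2}{R_k(t)}+\frac{C\rho^{1/68}}{t}.
\]
\end{lemm}
\begin{proof}
Rescale $\theta$ and the noise so that $R_k(t)=1$ and $t=a$. Let $\Delta=\sigma^2+|e|^2-1$. By Lemma~\ref{lem:conc} and \eqref{eq:poincare},
\[
\E\Delta^2\le C\rho^2,\qquad 1/t\le\rho^2,\qquad \tr A^2\le v/t,\qquad v\le1+\E[\Delta\mid\cD].
\]
Let $z$ be the new feature vector and $\xi=z^\top e+\epsilon$ the new label minus its predicted value. Write $\E_0$ for expectation given $(\cD,z)$, and put $m=\E_0[e\mid\xi]$. The left side of the lemma is $\E|m|^2$. Since $\E_0[\xi m]=Az$,
\begin{equation}\label{eq:gain}
\E|m|^2-\E\tr A^2=\E\big[(m-\xi Az)^\top m\big].
\end{equation}
We show that $m-\xi Az$ is nearly orthogonal to fixed smooth functions of $\xi$, and then approximate $m$ by such functions.

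\emph{Smooth functions.} Let $G\sim\mathcal N(0,1)$ and $\bar\phi(s)=\E\phi(\sqrt s\,G)$. If $|\phi'|,|\phi''|\le M$, then
\begin{equation}\label{eq:clt}
\E\big(\E_0\phi(\xi)-\E\phi(G)\big)^2\le CM^2\rho^2 .
\end{equation}
Indeed, given $\cD$, the mean of $\E_0\phi(\xi)$ over $z$ is $\E[\bar\phi(1+\Delta)\mid\cD]$, and $|\bar\phi'|\le M/2$. Its gradient in $z$ is $\E_0[e\,\phi'(\xi)]$, which has norm at most $M/\sqrt t$. So \eqref{eq:clt} follows from the Gaussian Poincar\'e inequality.

Now let $\chi$ be supported in $[-M,M]$, with $\chi$ and its first three derivatives bounded by $M\ge1$. Put $\alpha=\E\chi'(G)=\E[G\chi(G)]$ and $Y=\E_0[e\chi(\xi)]-\alpha Az$. Given $\cD$, the mean of $Y$ over $z$ is $\E[e(\bar\chi(1+\Delta)-\bar\chi(1))\mid\cD]$. Its squared norm is at most $M^2\,\E[\Delta^2\mid\cD]/t$. The Jacobian of $Y$ in $z$ is
\[
A\big(\E_0\chi'(\xi)-\alpha\big)+\E_0\big[(ee^\top-A)\chi'(\xi)\big].
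\]
The first term has mean squared Frobenius norm at most $CM^2\rho^2/t$, by \eqref{eq:clt}, the bounds on $\tr A^2$ and $v$, and Cauchy--Schwarz. The second has Frobenius norm at most $2M/t$, because \eqref{eq:poincare} gives $\Var(e^\top Be\mid\cD)\le4\|B\|_F^2/t^2$ for symmetric $B$. The Gaussian Poincar\'e inequality yields $\E|Y|^2\le CM^2\rho^2/t$. Applying \eqref{eq:clt} to $\phi(x)=x\chi(x)$ and using $\E|Az|^2\le1/t$, we obtain
\begin{equation}\label{eq:orth}
\E\big|\E_0[(m-\xi Az)\chi(\xi)]\big|=\E\big|Y-Az\big(\E_0[\xi\chi(\xi)]-\alpha\big)\big|\le CM^2\rho/\sqrt t .
\end{equation}

\emph{Approximation of $m$.} Given $(\cD,z)$, Lemma~\ref{lem:transport}(ii) applies to $(e,\xi)$. In particular $\E_0|m|^4\le C/t^2$. The conditional density $f=e^{-\Phi}$ of $\xi$ is log-concave with variance $s^2=\sigma^2+z^\top Az$, so $f\le1/s$. Also $\E(s^2-1)^2\le\E\Delta^2+2\E\tr A^2\le C\rho^2$. Hence the event $\mathcal G=\{s\ge1/2\}$ has probability at least $1-C\rho^2$. On $\mathcal G$, the unimodal function $f$ is at most $2$ and has total variation at most $4$.

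Let $1/\kappa\ge2$ be an integer. Partition $\R$ into the intervals $I=[j\kappa,(j+1)\kappa)$, and put $c_I=\E_0[e\mid\xi\in I]$. Since $\osc_If=(1-e^{-\osc_I\Phi})\sup_If$, we have
\[
\min(1,\osc_I\Phi)\int_If\le2\kappa\,\osc_If .
\]
Summing over $I$, Lemma~\ref{lem:transport}(ii) gives $\E_0|m-\sum_Ic_I1_I(\xi)|^2\le32\kappa/t$ on $\mathcal G$.

Now reset $c_I$ to zero if $\mathcal G$ fails, if $I\not\subset[-1/\kappa,1/\kappa]$, or if $|c_I|>1/(\kappa\sqrt t)$. By $\E\xi^2=1$ and the fourth-moment bound, the probability that $\xi$ lies in such an interval is at most $C(\rho^2+\kappa^2)$. By Cauchy--Schwarz, this adds at most $C(\rho+\kappa)/t$ to the mean squared error.

For each of the $2\kappa^{-2}$ intervals in $[-1/\kappa,1/\kappa]$, fix a smooth $\chi_I$ with $0\le\chi_I\le1_I$ that equals $1$ on $I$ except within $\kappa^5$ of the endpoints. We can choose it so that \eqref{eq:orth} applies with $M=C\kappa^{-15}$. On $\mathcal G$ the exceptional zones have conditional probability at most $8\kappa^3$. So $\tilde m=\sum_Ic_I\chi_I(\xi)$ satisfies
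\[
\E|m-\tilde m|^2\le C(\rho+\kappa)/t .
\]

\emph{Conclusion.} We have $\E|\xi Az|^2\le C\,\E[(\sigma^2+v)\tr A^2]\le C/t$, so $\E|m-\xi Az|^2\le C/t$. Write the last factor in \eqref{eq:gain} as $(m-\tilde m)+\tilde m$. Bound the first part by Cauchy--Schwarz. For the second part use \eqref{eq:orth}, noting that each $c_I$ is a function of $(\cD,z)$ with $|c_I|\le1/(\kappa\sqrt t)$. This gives
\[
\E|m|^2-\E\tr A^2\le\frac Ct\Big(\sqrt{\rho+\kappa}+\kappa^{-33}\rho\Big).
\]
Take $\kappa$ of order $\rho^{1/34}$.
\end{proof}

We now trade precision for samples. Raising the precision from $t$ to $t+\tau$ is equivalent to adding an independent side observation of precision $\tau$. Using that observation linearly shows that
\begin{equation}\label{eq:side}
R_k(t)-R_k(t+\tau)\ \ge\ \E\tr\big(\tau A^2(I+\tau A)^{-1}\big)\ \ge\ \frac{\tau}{1+\tau/t}\,\E\tr A^2 .
\end{equation}
Put
\[
r=\sigma^2+\Eb\big(3(1+\delta)n\big),\qquad \tau=\frac{1+\delta/2}{r},\qquad t_k=\frac{(1+\delta)n}{r}-k\tau ,
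\]
so that $t_k\ge\delta n/(2r)$ for $k\le n$. We claim that
\[
R_k(t_k)\ge r\Big(1-\frac{k\delta}{8n}\Big),\qquad k=0,\dots,n .
\]
The solution of \eqref{eq:fixed} for $N=3(1+\delta)n$ is $N/r=3t_0$. So Theorem~\ref{thm:cr} gives $R_0(t_0)\ge\sigma^2+L(3t_0)=r$.

Suppose that the claim holds for some $k<n$, and let $t=t_{k+1}$. Then $R_k(t)\ge R_k(t_k)\ge(1-\delta/8)r$. In Lemma~\ref{lem:step} we thus have $a\ge\delta n/4$ and $\rho^2\le20/(\delta^2n)$. For $n\ge C\delta^{-2}$ we also have
\[
\frac{\tau R_k(t)}{1+\tau/t}\ge\frac{(1+\delta/2)(1-\delta/8)}{1+3/(\delta n)}\ge1 .
\]
Lemma~\ref{lem:step} and \eqref{eq:side} now give
\[
R_{k+1}(t_{k+1})\ \ge\ R_k(t_k)-\frac{C\rho^{1/68}}{t_{k+1}}\ \ge\ R_k(t_k)-\frac{2C\rho^{1/68}\,r}{\delta n}.
\]
For $n\ge C\delta^{-C}$ the last term is at most $\delta r/(8n)$, which proves the claim. Removing the side observation can only increase the Bayes risk, so $\sigma^2+\Es(n)\ge R_n(t_n)\ge(1-\delta)r$. \qed

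\section{Proofs omitted in Section \ref{sec:upper}}

\subsection{Proof of Proposition \ref{prop:two}}
We may assume $\sigma>0$, since $\Ew$ is nondecreasing in $\sigma$ and $\Eb$ is continuous at $\sigma=0$. Rotate so that $\Sigma$ is diagonal. For $j$ samples let $W_j=Z^\top Z$ and
\[
q_j=\det(\sigma^2I_j+Z\Sigma Z^\top)=\sum_{S\subset\{1,\dots,p\},\ |S|\le j}\sigma^{2(j-|S|)}\Big(\prod_{k\in S}d_k\Big)\det(W_j)_{SS}.
\]
Since $\E\det(W_j)_{SS}=j!/(j-|S|)!$, we have
\[
\E q_j=\varphi^{(j)}(0),\qquad\text{where}\quad\varphi(x)=e^{\sigma^2x}\prod_k(1+d_kx).
\]
Put $r_j=\varphi^{(j+1)}(0)/\varphi^{(j)}(0)$.

We first show that $\sigma^2+\Ew(j+2)\le r_j$. Expanding $q_{j+1}$ by a Schur complement and averaging over the last sample gives
\begin{equation}\label{eq:tilt}
r_j=\sigma^2+\frac{\E\big[q_j\tr(\Sigma^{-1}+W_j/\sigma^2)^{-1}\big]}{\E q_j}.
\end{equation}
The law of $W_j$ reweighted by $q_j$ is a mixture, over $S$, of its laws reweighted by $\det(W_j)_{SS}$. Fix $S$ and order its coordinates first. The Bartlett decomposition writes $W_j=\Gamma\Gamma^\top+W'$. Here $\Gamma$ is a $p\times|S|$ lower trapezoidal matrix with independent entries, standard normal below the diagonal and with $\Gamma_{ii}^2\sim\chi^2_{j-i+1}$. The matrix $W'$ is an independent Wishart matrix on the remaining coordinates with $j-|S|$ degrees of freedom.

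Reweighting by $\det(W_j)_{SS}=\prod_i\Gamma_{ii}^2$ adds two degrees of freedom to each $\Gamma_{ii}^2$ and changes nothing else. Adding two degrees of freedom to $W'$ as well produces the law of $W_{j+2}$. So the reweighted matrix can be coupled to lie below $W_{j+2}$ in the positive semidefinite order. By \eqref{eq:lmmse} and \eqref{eq:tilt}, $\sigma^2+\Ew(j+2)\le r_j$.

Next we show that $r_j$ is convex in $j$. By Rolle's theorem, $\varphi^{(j)}$ is a positive multiple of $e^{\sigma^2x}\prod_k(1+d_k'x)$ for some $d_k'>0$. Put $s_1=\sigma^2+\sum_kd_k'$, $s_2=\sum_k(d_k')^2$ and $s_3=\sum_k(d_k')^3$. The first three derivatives of this product at $0$ are $s_1$, $s_1^2-s_2$ and $s_1^3-3s_1s_2+2s_3$. Hence, by Cauchy--Schwarz,
\[
r_j-2r_{j+1}+r_{j+2}=\frac{2(s_1s_3-s_2^2)}{s_1(s_1^2-s_2)}\ \ge\ 0 .
\]

Finally, let $t$ solve \eqref{eq:fixed}, and let $J$ be a random integer with $\mathbb P(J=j)=\varphi^{(j)}(0)\,t^j/(j!\,\varphi(t))$. Then $\E r_J=\varphi'(t)/\varphi(t)=\sigma^2+L(t)$ and $\E J=t\varphi'(t)/\varphi(t)=N$. Jensen's inequality gives
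\[
\sigma^2+\Ew(N+2)\le r_N\le\E r_J=\sigma^2+\Eb(N).
\]
This is the claim. \qed

\subsection{Proof of Proposition \ref{prop:general}}
It suffices to find one estimator that is linear in $y$ and has excess risk at most $L(t)$. Put $A(s)=(\Sigma^{-1}+sI)^{-1}$ and $B(s)=\sigma^2+b(s)$. Starting from $s_0=0$ and $\hat\theta_0=0$, define
\[
G_k=\frac{A(s_k)}{B(s_k)},\qquad \hat\theta_{k+1}=\hat\theta_k+G_kz_{k+1}\big(y_{k+1}-z_{k+1}^\top\hat\theta_k\big),\qquad s_{k+1}=s_k+\frac1{B(s_k)} .
\]
Let $M_k=\E(\theta-\hat\theta_k)(\theta-\hat\theta_k)^\top$, so that $M_0=A(0)$. If $M_k\preceq A(s_k)$, then
\begin{align*}
M_{k+1}&=\E\big[(I-G_kzz^\top)M_k(I-zz^\top G_k)\big]+\sigma^2G_k^2\\
&\preceq A(s_k)-2G_kA(s_k)+B(s_k)G_k^2=A(s_k)-\frac{A(s_k)^2}{B(s_k)}\preceq A(s_{k+1}).
\end{align*}
By induction $\Ew(N)\le L(s_N)$. Since $B$ is nonincreasing,
\[
\int_{s_k}^{s_{k+1}}B\ \ge\ \frac{B(s_{k+1})}{B(s_k)}\ \ge\ 1-\log\frac{B(s_k)}{B(s_{k+1})}.
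\]
Summing over $k<N$ gives $\int_0^{s_N}B\ge N-\log(B(0)/\sigma^2)\ge\int_0^tB$. Hence $s_N\ge t$. \qed

\section{Proofs omitted in Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:finite}}
By \eqref{eq:fisher}, $\Es(n)\ge L(t)$. In case (a) we have $N-2\ge t(\sigma^2+L(t))$, so Proposition~\ref{prop:two} gives $\Ew(N)\le\Eb(N-2)\le L(t)$. In case (b), Proposition~\ref{prop:general} gives $\Ew(N)\le L(t)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The second inequality is \eqref{eq:lmmse}. For the first, let $N=\lceil(3+\delta)n\rceil$. We may assume $n\ge4/\delta$, so that $N-2\ge(3+\delta/2)n$.

Suppose that $\Es(n)<\delta\sigma^2/6$. Then $\sigma>0$, and for $t=3n/\sigma^2$ inequality \eqref{eq:fisher} gives $tL(t)\le t\,\Es(n)\le\delta n/2$. Theorem~\ref{thm:finite}(a) yields $\Ew(N)\le\Es(n)$.

Otherwise $\sigma^2\le6\Es(n)/\delta$. Put $\delta'=\delta^2/14$, so that $N-2\ge3(1+\delta')n$. By Proposition~\ref{prop:two}, and by Proposition~\ref{prop:noise} with $\delta'$ in place of $\delta$,
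\[
\Ew(N)\le\Eb\big(3(1+\delta')n\big)\le\Es(n)+2\delta'\big(\sigma^2+\Es(n)\big)\le(1+\delta)\,\Es(n).
\]
This holds for $n\ge C\delta^{-C}$ after enlarging $C$. \qed

\subsection{Proof of Corollary \ref{cor:kernel}}
By Mercer's theorem, $K(x,x')=\sum_kd_k\phi_k(x)\phi_k(x')$ uniformly, with continuous orthonormal $\phi_k$. Write $f=\sum_k\theta_k\phi_k$ and $z=(\phi_k(x))_k$. Then $\theta\in\ell^2$ has covariance $\Sigma=\operatorname{diag}(d_k)$.

For a bounded estimator, the risk at a fixed $\theta$ is continuous on $\ell^2$ and grows at most quadratically. Continuity holds because the law of the data is continuous in total variation. The average risk is therefore the limit, as $p\to\infty$, of the average risks under the log-concave priors $(\theta_1,\dots,\theta_p,0,\dots)$. So \eqref{eq:fisher} continues to hold.

Kernel ridge regression is the best estimator that is linear in $y$. The recursion in the proof of Proposition~\ref{prop:general} is well defined in $\ell^2$, because $z^\top A(s)z\le K(x,x)$ is bounded, and the same computation applies. Moreover
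\[
b(s)\le\sup_x\sum_k\frac{d_k\,\phi_k(x)^2}{1+sd_k}\longrightarrow0\qquad\text{as }s\to\infty,
\]
by uniform convergence of the Mercer series. The sample size in Theorem~\ref{thm:finite}(b) is therefore $3n+o(n)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
When $\Sigma=I$ and $\sigma=0$, the estimator \eqref{eq:ridge} is the projection of $\beta_\star$ onto the row space of $X$. Hence $\Ew(N)=p-N$ for $N\le p$.

(a) The data determine the line $\beta_\star+\R\omega$. Here $\omega$ is a unit vector spanning the kernel of $X$, with a random sign; it is uniform on the sphere and independent of $\beta_\star$. Estimate $\beta_\star$ by the point where this line leaves the cube in the direction $\omega$. Given $\omega$, the error exceeds $s$ with probability
\[
\prod_k\Big(1-\frac{s|\omega_k|}{2\sqrt3}\Big)_+\le\exp\Big(-\frac{s\|\omega\|_1}{2\sqrt3}\Big).
\]
So the risk is at most $24\,\E\|\omega\|_1^{-2}$. By H\"older's inequality this is at most $24\,\E\|\omega\|_4^4=72/(p+2)$.

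(b) Take $p=1$, the uniform prior of variance $1$, and $\sigma^2=n$. As $n\to\infty$, $\Es(n)$ converges to the Bayes risk $M$ for the observation $\theta+g$. The posterior mean is bounded, hence different from the best linear estimator, so $M<1/2$. By Jensen's inequality in \eqref{eq:lmmse}, $\Ew(N)\ge1/(1+N/n)$. So no constant below $1/M-1$ can replace $3$, and $1/M-1>1$.

(c) The $2p$ possible values of the first label are almost surely distinct, so one sample determines $\beta_\star$. The prior has covariance $I$, so $\Ew(N)=p-N$. \qed

\end{document}
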